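\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Sharp Conditions on the Observation Drift for Mean-Field
Forward-Backward Systems with Observation Noise and Bounded Data}
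\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the partially observed control problem of Meng, Shi and Tang, the backward
state equation is driven by the observation noise, but its mean-field terms are
computed under the reference probability. Among the observation drifts $h$ whose
likelihood ratio is a martingale, we characterize those for which this equation
has a bounded solution for all bounded Lipschitz data, and those for which it
has at most one. The condition $\E(\int_0^Th^2dt)^{1/2}<\infty$ gives both, and
no weaker condition on the law of $\int_0^Th^2dt$ gives either. For a scalar
system with analytic coefficients, we construct a control that lies in
$L^q(dt\times d\PP)$ for every $q<2$ and has two bounded state processes. For
scalar equations, the best stability constant under $\E\int_0^Th^2dt\le\Theta^2$
is $\exp\{(2/\pi+o(1))L\sqrt T\,\Theta\}$, where $L$ is the Lipschitz constant in
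$\E[z]$. For systems with bounded backward data and additive forward noise, the
moment exponent $4$ of the admissible controls can be lowered to $1$, and the
necessary maximum principle remains valid. It cannot be lowered further.
\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) of mean-field type describe
large systems of interacting agents with terminal conditions. For Lipschitz
coefficients they were solved in \cite{BDLP,BLP}, which extend the theory of
\cite{PP}. They serve as adjoint equations in mean-field control \cite{AD}, and
as state equations when the cost is recursive. Quadratic equations involving the
mean of the martingale integrand are treated in \cite{HHT}. In all these works
the means are taken under the probability for which the noise is a Brownian
motion.

Partial observation brings in two probabilities. If the observation is
$dY=h\,dt+dW^u$, then $Y$ is a Brownian motion under a reference probability
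$\PP$, and $W^u$ is one under the physical probability $\Q=\rho(T)\PP$. We refer
to \cite{Tang,WWX} for maximum principles with correlated noises, and to
\cite{WXX,NY,FPR} for partially observed mean-field models. Meng, Shi and Tang
\cite{MST} study a forward-backward system whose backward part has the form
\[
dy=f(t,y,z,\E[y],\E[z])\,dt+z_1\,dW+z_2\,dW^u ,
\]
where $\E$ is the expectation under $\PP$. The drift $h$ depends on the control,
and controls satisfy $\E(\int_0^T|u|^2dt)^{\alpha/2}<\infty$ with $\alpha=4$.
Their hypotheses allow $h$ to grow linearly. Their argument, however, uses all
moments of $\rho$ \cite[Lemma 2.2]{MST}, and these are not all finite even for
$h=Y(T/2)1_{(T/2,T]}$. The argument is thus suited to bounded $h$, which is
assumed explicitly in the earlier forward model \cite{TM}. BSDEs with laws taken
under a changed probability also arise in mean-field games \cite{PT,HS}. There
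the Girsanov kernel depends on the solution and is bounded or of class BMO, so
the two probabilities have equivalent BMO norms. We know of no necessary and
sufficient condition on the change of probability in this literature.

The main contribution of this paper is to find how large $h$, and hence the
control, may be in the model of \cite{MST}. We assume throughout that $\rho$ is
a martingale, that $f$ is Lipschitz, and that the terminal value and $f(\cdot,0)$
are bounded. We seek solutions with bounded $y$. The results are as follows.
\begin{enumerate}
\item The equation is solvable for all such data if and only if
$\EQ(\int_0^T\rho^{-2}dt)^{1/2}<\infty$. A one-sided local form of this condition
characterizes uniqueness (Theorem \ref{th:crit}). The best condition on the law
of $\int_0^Th^2dt$ is $\E(\int_0^Th^2dt)^{1/2}<\infty$ (Corollary \ref{cor}). No
BMO or exponential moment condition on $h$ is needed.
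\item For one fixed system with analytic coefficients, a single control can have
two state processes with bounded $y$ and $z$ and different costs. This control
satisfies the moment condition for every $\alpha<1$, and it lies in
$L^q(dt\times d\PP)$ for every $q<2$ (Theorem \ref{th:ex}).
\item For scalar equations, the best stability constant grows exponentially in
the square root of the relative entropy of $\PP$ with respect to $\Q$. We find
the exact rate (Theorem \ref{th:rate}).
\item If the forward noise is additive, the variation formula for bounded
perturbations and the necessary maximum principle hold with $\alpha=1$
(Theorem \ref{th:mp}).
\end{enumerate}
The last result shows that the limit set by the example is attained. It does not
cover the controlled diffusion coefficients or the quadratic running and terminal
costs of \cite{MST}. The main idea is to view $\E[z]$ as the pairing of a BMO
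martingale with $\int\rho^{-1}dW$ under $\Q$. The use of Fefferman's inequality
for BSDEs with unbounded coefficients follows Delbaen and Tang \cite{DT}.

Section 2 states the problem and the assumptions. Section 3 estimates the pairing
from both sides. Section 4 contains the theorems and their proofs.

\section{Formulation of Problem}

Fix $T\in(0,\infty)$. Let $W$ and $Y$ be independent one-dimensional Brownian
motions on $(\Omega,\F,\PP)$. Let $\mathbb F=\{\F_t\}$ be their augmented
filtration, with $\F=\F_T$, and let $\mathbb F^Y=\{\F^Y_t\}$ be that of $Y$. The
symbol $\E$ always refers to $\PP$. For a process $v$ we put
\[
|v|_T=\Big(\int_0^T|v(t)|^2dt\Big)^{1/2},
\]
and $\|v\|_\infty$ is its essential supremum. The letter $K$ denotes constants
whose value may change.

\begin{definition}
An \emph{observation drift} is a real predictable process $h$ such that
$|h|_T<\infty$ a.s.\ and
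$\rho(t)=\exp\{\int_0^th\,dY-\frac12\int_0^th^2dr\}$ satisfies $\E[\rho(T)]=1$.
\end{definition}

Given such an $h$, put $\Q=\rho(T)\PP$, $W^h=Y-\int_0^\cdot h\,dt$ and
$B^h=(W,W^h)^\top$. Under $\Q$ the process $B^h$ is an $\mathbb F$-Brownian
motion. It represents every $(\mathbb F,\Q)$-local martingale, as one sees by
multiplying by $\rho$ and using the representation under $\PP$. Consider
\begin{equation}\label{bsde}
dy(t)=f\big(t,y(t),z(t),\E[y(t)],\E[z(t)]\big)dt+z(t)\,dB^h(t),\qquad y(T)=\xi,
\end{equation}
where $y\in\R^m$ and $z=(z_1,z_2)\in\R^{m\times2}$. Primed variables denote the
mean-field arguments.

\begin{ass}\label{A1}
The random variable $\xi$ and the process $f(\cdot,0,0,0,0)$ are bounded. The map
$f$ is predictable, and for some constants $C,L$,
\[
|f(t,y,z,y',z')-f(t,\tilde y,\tilde z,\tilde y',\tilde z')|
\le C(|y-\tilde y|+|z-\tilde z|+|y'-\tilde y'|)+L|z'-\tilde z'| .
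\]
\end{ass}

\begin{definition}
A \emph{solution} is a pair $(y,z)$ satisfying \eqref{bsde} such that $y$ is
continuous, adapted and bounded, $z$ is predictable, $|z|_T<\infty$ a.s., and
$\E\int_0^T|z|\,dt<\infty$.
\end{definition}

Once its forward equation is solved, the backward equation of \cite{MST} takes
the form \eqref{bsde}. For the control problem we use the version of that system
with additive forward noise:
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx&=b(t,x,u,\E[x],\E[u])\,dt+\sigma_1(t)\,dW+\sigma_2(t)\,dW^u,\\
dy&=f(t,x,y,z,u,\E[x],\E[y],\E[z],\E[u])\,dt+z_1\,dW+z_2\,dW^u,\\
dY&=h(t,x,u,\E[x],\E[u])\,dt+dW^u,\\
x(0)&=x_0,\qquad y(T)=\phi(x(T),\E[x(T)]).
\end{aligned}\right.
\end{equation}
The control takes values in a closed convex set $U\subset\R^d$ containing $0$.
The cost is $J(u)=\gamma(y(0))$ with $\gamma\in C^1(\R^m)$.

\begin{ass}\label{A2}
The maps $b,h,f$ are predictable and $\phi$ is $\F_T$-measurable. They are $C^1$
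in their Euclidean arguments, with uniformly bounded derivatives, and
$\E|b(\cdot,0)|_T+\E|h(\cdot,0)|_T<\infty$. The processes $\sigma_1,\sigma_2$ are
bounded and predictable. The map $\phi$ is bounded, and $f$ is bounded on
$\{y=y'=0,\ z=z'=0\}$.
\end{ass}

\begin{definition}
For $\alpha>0$, let $\cA_\alpha$ be the set of $U$-valued
$\mathbb F^Y$-predictable processes $u$ such that $\E|u|_T^\alpha<\infty$ and
$h^u=h(\cdot,x,u,\E[x],\E[u])$ is an observation drift.
\end{definition}

Suppose $\E|u|_T<\infty$. Written in terms of $(W,Y)$, the forward equation has
additive noise and the Lipschitz drift $b-\sigma_2h$. It therefore has a unique
solution with $\E\sup_t|x(t)|<\infty$. Since $|\E[u]|_T\le\E|u|_T$, it follows that
\begin{equation}\label{hu}
\E|h^u|_T<\infty .
\end{equation}
We use $\cA_\alpha$ with $\alpha<1$ only for a system in which neither $x$ nor
$\E[u]$ appears.

\begin{pro}\label{P}
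Minimize $J(u)$ over $u\in\cA_1$, subject to \eqref{sys}.
\end{pro}

A further cost $\EQ[\int_0^Tl\,dt+\Phi]$ is covered if $l$ and $\Phi$ satisfy the
conditions on $f$ and $\phi$. One adds to $y$ a component with driver $-l$ and
terminal value $\Phi$.

\section{A Dual Formulation for the Reference Mean}

Fix an observation drift $h$, and put
$\|z\|_*^2=\sup_\tau\|\EQ[\int_\tau^T|z|^2dt\,|\,\F_\tau]\|_\infty$, where $\tau$
runs over stopping times. We use the following known results.

\begin{itemize}
\item[(F1)] \emph{Fefferman's inequality} \cite[Theorem 2.5]{Kaz}. For predictable
$a$ and $z$,
\[
\EQ\int_0^T|a||z|\,dt\le\sqrt2\,\|z\|_*\,\EQ|a|_T .
\]
\item[(F2)] \emph{Lipschitz BSDEs} \cite{PP,BDHPS}. Let $F(t,y,z)$ be predictable
and uniformly Lipschitz, with
$\EQ[|\xi|^2+(\int_0^T|F(t,0,0)|dt)^2]<\infty$. Then $dy=F\,dt+z\,dB^h$,
$y(T)=\xi$, has exactly one solution with $\EQ\sup_t|y(t)|^2<\infty$. For every
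stopping time $\tau$,
\[
|y(\tau)|^2+\EQ\Big[\int_\tau^T|z|^2dt\,\Big|\,\F_\tau\Big]
\le K\,\EQ\Big[|\xi|^2+\Big(\int_\tau^T|F(t,0,0)|dt\Big)^2\Big|\,\F_\tau\Big],
\]
where $K$ depends only on $T$ and the Lipschitz constant. A difference of two
solutions solves an equation of the same kind, so the estimate applies to it too.
\item[(F3)] \emph{Khintchine's inequality} \cite{Sz}. For real $c_i$, the average
of $|\sum e_ic_i|$ over all signs $e_i=\pm1$ is at least
$2^{-1/2}(\sum c_i^2)^{1/2}$.
\end{itemize}
We also use the Burkholder--Davis--Gundy (BDG) inequality with exponent one.

For $0\le s\le t\le T$ define
\[
\Lambda(s,t)=\EQ\Big[\Big(\int_s^t\rho(r)^{-2}dr\Big)^{1/2}\Big]\in[0,\infty].
\]
This function of the interval is monotone, subadditive, and continuous along
increasing sequences of intervals. If $\Lambda(s,t)<\infty$, dominated convergence
shows that it is uniformly small on short subintervals of $[s,t]$. Since
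$\E[X]=\EQ[X/\rho(r)]$ for $\F_r$-measurable $X\ge0$, (F1) gives
\begin{equation}\label{up}
\E\int_s^t|z|\,dr\le\sqrt2\,\Lambda(s,t)\,\|z1_{(s,t]}\|_* .
\end{equation}

We next show that \eqref{up} is sharp up to a constant, even for bounded
martingales and with the absolute value outside the mean. By a \emph{block} on
$(s,t]$ we mean a scalar process $M=\int_0^\cdot\zeta\,dB^h$ such that $|M|\le1$
and $\zeta=(\zeta_1,\zeta_2)$ vanishes outside $(s,t]$. A block is a
$\Q$-martingale, and $\|\zeta\|_*\le1$.

\begin{lemma}\label{lem:block}
If $\Lambda(s,t)>3G>0$, there is a block on $(s,t]$ such that
$\Gamma=\int_s^t|\E[\zeta_1]|\,dr$ satisfies
\[
G\le\Gamma<\infty,\qquad \E\int_s^t|\zeta|\,dr\le5\Gamma .
\]
\end{lemma}

\begin{proof}
Put $\tau=\inf\{r\ge s:\rho(r)\le1/j\}\wedge t$ and $a=\rho^{-1}1_{(s,\tau]}$.
Then $a\le j$, and $\Lambda_j:=\EQ|a|_T$ increases to $\Lambda(s,t)$ as
$j\to\infty$. Fix $j$ with $\Lambda_j>3G$.

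Let $\Delta_i$ be the increments of $\int a\,dW$ over a deterministic partition of
$[s,t]$. As the mesh tends to zero, $\sum\Delta_i^2\to|a|_T^2$ in probability. By
(F3) and Fatou's lemma, the average of $\EQ|\sum e_i\Delta_i|$ over the signs has
lower limit at least $\Lambda_j/\sqrt2>2\Lambda_j/3$. So there is a deterministic
step function $e$ with values $\pm1$ such that $X=\int_0^Tea\,dW$ satisfies
$\EQ|X|\ge2\Lambda_j/3$. Put
\[
M(r)=\tfrac12\big(\EQ[\sgn X|\F_r]-\EQ[\sgn X|\F_{r\wedge s}]\big).
\]
This is a block. Since $X$ is $\F_\tau$-measurable, its integrand $\zeta$ vanishes
outside $(s,\tau]$. By (F1),
$\E\int|\zeta|dr=\EQ\int a|\zeta|dr\le\sqrt2\Lambda_j$. Since $\EQ[X|\F_s]=0$,
\[
\Gamma\ge\int_s^te\,\E[\zeta_1]\,dr=\EQ\int_s^tea\zeta_1\,dr
=\EQ[XM(T)]=\tfrac12\EQ|X|\ge\Lambda_j/3 .
\]
Both claims follow, because $3\sqrt2<5$.
\end{proof}

\begin{lemma}\label{lem:mom}
There are absolute constants $K,c>0$ with the following properties.
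\begin{itemize}
\item[(a)] $\Lambda(0,T)\le K\sqrt T\,(1+\E|h|_T)$.
\item[(b)] If $h=\theta$ on $(s,t]$, where $s<t$ and $\theta$ is
$\F_s$-measurable, then $\Lambda(s,t)\ge c\,(t-s)\,\E|\theta|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=1/\rho$ and $A(r)=A_0+\int_s^rD^2dv$, with a constant $A_0\ge0$. From
$d\sqrt A=\frac12D^2A^{-1/2}dr$ and a change of probability we get
\begin{equation}\label{id}
\EQ\sqrt{A(t)}=\sqrt{A_0}+\frac12\,\E\int_s^t\frac{D(r)}{\sqrt{A(r)}}\,dr .
\end{equation}

(a) Take $s=0$, $t=T$ and $A_0=T$. By the Cauchy--Schwarz inequality, the time
integral in \eqref{id} is at most $\sqrt T\,(\log(A(T)/T))^{1/2}$. Moreover,
\[
\log\frac{A(T)}T\le\log\big(1+\sup_rD(r)^2\big)
\le\log2+2\sup_r\Big|\int_0^rh\,dY\Big|+|h|_T^2 .
\]
Take square roots and apply the BDG inequality under $\PP$.

(b) Take $A_0=0$. Then
\[
\frac{A(r)}{D(r)^2}=\int_s^r\exp\{2\theta(Y(r)-Y(v))-\theta^2(r-v)\}\,dv .
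\]
Condition on a value $\theta\ne0$. By time reversal and scaling, this variable
has the law of $\theta^{-2}\int_0^{\theta^2(r-s)}e^{2\beta(v)-v}dv$, where $\beta$
is a Brownian motion. The integral $I=\int_0^\infty e^{2\beta(v)-v}dv$ is finite
a.s. Hence \eqref{id} gives (b) with $c=\frac12\E[I^{-1/2}]>0$.
\end{proof}

The next lemma joins infinitely many blocks into a nonzero solution with zero
data. The mean of the integrand on each interval supplies the terminal value for
the preceding interval.

\begin{lemma}\label{lem:chain}
Let $i\in\{1,2\}$ and $0\le t_1<t_2<\dots<T$. For $n\ge1$, let
$M^n=\int\zeta^ndB^h$ be a block on $I_n=(t_n,t_{n+1}]$ with
\[
\Gamma_n:=\int_{I_n}|\E[\zeta^n_i]|\,dt\in[2,\infty),\qquad
\E\int_{I_n}|\zeta^n|\,dt\le5\Gamma_n .
\]
Put $M^0\equiv1$, $w_1=1$, $w_{n+1}=w_n/\Gamma_n$, and
\[
a(t)=\sum_{n\ge1}1_{I_n}(t)\,M^{n-1}(t_n)\sgn\E[\zeta_i^n(t)],\qquad
z=\sum_{n\ge1}w_{n+1}\zeta^n .
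\]
Then $|a|\le1$, and there is a process $y$ with $y(0)=1$ such that $(y,z)$ is a
solution of
\begin{equation}\label{lin}
dy=-a(t)\,\E[z_i(t)]\,dt+z\,dB^h,\qquad y(T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $g_n(t)=\int_{I_n\cap(t,T]}|\E[z_i]|\,dr$ equals
$w_{n+1}\Gamma_n=w_n$ for $t\le t_n$ and vanishes for $t\ge t_{n+1}$. The process
$M^{n-1}$ is constant after $t_n$. With $\zeta^0=0$ we therefore have
\[
d(g_nM^{n-1})=-1_{I_n}\,a\,\E[z_i]\,dt+w_n\zeta^{n-1}dB^h .
\]
Since $\sum w_n\le2$, the series $y=\sum_{n\ge1}g_nM^{n-1}$ and the series of
drift integrals converge uniformly, and the stochastic integrals converge in
$L^2(\Q)$. Summing gives \eqref{lin}, with $|y|\le2$ and $y(0)=w_1=1$. Finally,
$\E\int_0^T|z|dt\le5\sum w_n<\infty$.
\end{proof}

\section{Main Results}

We first characterize the observation drifts for which the state equation is
well posed.

\begin{theorem}[\bf Existence and Uniqueness Criteria]\label{th:crit}
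Let $h$ be an observation drift.
\begin{itemize}
\item[(i)] Equation \eqref{bsde} has a solution for all data satisfying
Assumption \ref{A1} if and only if $\Lambda(0,T)<\infty$. The solution is then
unique, and $\|z\|_*<\infty$.
\item[(ii)] It has at most one solution for all such data if and only if, for
each $t\in(0,T]$, there is $s<t$ with $\Lambda(s,t)<\infty$.
\end{itemize}
If either condition fails, the corresponding property fails for a scalar
equation with $f=a(t)z_1'$ and $|a|\le1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} For $\mu\in L^1(0,T;\R^m\times\R^{m\times2})$, let
$(y^\mu,z^\mu)$ be given by (F2) for the equation in which $\mu$ replaces
$(\E[y],\E[z])$. Then $y^\mu$ is bounded and $\|z^\mu\|_*<\infty$. For two inputs
$\mu,\nu$, (F2) gives
\[
\|(y^\mu-y^\nu)1_{[s,T]}\|_\infty+\|(z^\mu-z^\nu)1_{(s,T]}\|_*
\le K\int_s^T|\mu-\nu|\,dr .
\]
If $\mu=\nu$ on $(t,T]$, the two pairs agree on $[t,T]$, and \eqref{up} yields
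\begin{equation}\label{contr}
\E\int_s^t\big(|y^\mu-y^\nu|+|z^\mu-z^\nu|\big)dr
\le K_0\big(t-s+\Lambda(s,t)\big)\int_s^t|\mu-\nu|\,dr ,
\end{equation}
where $K_0$ depends only on $C,L,T$.

Suppose $\Lambda(0,T)<\infty$. By \eqref{up}, the map
$\mu\mapsto(\E[y^\mu],\E[z^\mu])$ sends $L^1$ into itself. Divide $[0,T]$ into
finitely many intervals on which the factor in \eqref{contr} is at most $1/2$.
Apply the contraction principle on each of them, starting with the last. The
resulting fixed point gives a solution.

Suppose the condition in (ii) holds, as it does when $\Lambda(0,T)<\infty$. Any
two solutions have the form $(y^\mu,z^\mu)$ and $(y^\nu,z^\nu)$, where $\mu,\nu$
are their means. Let $t$ be the least time such that $\mu=\nu$ a.e.\ on $(t,T]$.
If $t>0$, choose $s<t$ so that the factor in \eqref{contr} is at most $1/2$. Then
$\mu=\nu$ a.e.\ on $(s,t]$, a contradiction. Hence the solutions coincide.

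\emph{Necessity in (ii).} Suppose that $t>0$ and $\Lambda(s,t)=\infty$ for all
$s<t$. Then $\Lambda(s,r)\to\infty$ as $r\uparrow t$. So we can choose
$0=t_1<t_2<\dots<t$ with $\Lambda(t_n,t_{n+1})>6$. Lemma \ref{lem:block} with
$G=2$ and Lemma \ref{lem:chain} with $i=1$ give a nonzero solution of
\eqref{lin}. All its multiples are solutions as well.

\emph{Necessity in (i).} Suppose $\Lambda(0,T)=\infty$. By compactness and
subadditivity, there is a point at which $\Lambda$ is infinite on all left
neighborhoods or on all right neighborhoods. In either case we obtain, as above,
disjoint intervals $I_n$ on which $\Lambda$ exceeds $3\cdot2^n$. Let $M^n$ be the
block on $I_n$ given by Lemma \ref{lem:block} with $G=2^n$. Take
$\xi=\sum_{n\ge1}2^{-n}M^n(T)$ and $f=z_1'$. If $(y,z)$ were a solution, then
$y-\int_0^\cdot\E[z_1]dr$ would be a bounded $\Q$-martingale whose terminal value
differs from $\xi$ by a constant. Thus $z=\sum2^{-n}\zeta^n$, and
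$\int_0^T|\E[z_1]|dr=\sum2^{-n}\Gamma_n=\infty$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor}
If $h$ is an observation drift with $\E|h|_T<\infty$, then \eqref{bsde} has a
unique solution under Assumption \ref{A1}. Conversely, every law on $[0,\infty)$
with infinite mean is the law of $|h|_T$ for an $\mathbb F^Y$-predictable
observation drift for which existence fails for some linear data and uniqueness
fails for other linear data.
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{lem:mom}(a). For the second, take
$h=\theta1_{(T/2,T]}$, where $\theta$ is $\F^Y_{T/2}$-measurable and
$\theta\sqrt{T/2}$ has the given law. Conditioning on $\F_{T/2}$ gives
$\E[\rho(T)]=1$. By Lemma \ref{lem:mom}(b), $\Lambda(s,T)=\infty$ for all $s<T$.
\end{proof}

These counterexamples have random coefficients, and their integrands $z$ may be
large. The next one has fixed deterministic coefficients. Both $y$ and $z$ are
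bounded in it, so further moment conditions on the solution do not restore
uniqueness.

\begin{theorem}[\bf One Control with Two Bounded States]\label{th:ex}
Let $U=\R\times[-2,2]$ and $J=y(0)$. Consider the scalar system
\begin{equation}\label{ex}
dy=-u_2\sin(\E[z_2])\,dt+z_1\,dW+z_2\,dW^u,\quad y(T)=0,\qquad dY=u_1\,dt+dW^u ,
\end{equation}
which satisfies Assumption \ref{A2}. There is a control $u$ with
\[
u\in\cA_\alpha\ \text{ for all }0<\alpha<1,\qquad
\E\int_0^T|u|^qdt<\infty\ \text{ for all }0<q<2,
\]
for which \eqref{ex} has, besides the zero solution, a solution with $y$ and $z$
bounded and $y(0)>0$.
\end{theorem}

By Corollary \ref{cor}, neither $\alpha=1$ nor $q=2$ can be included.

\begin{proof}
We build blocks that move freely most of the time. Under $\PP$, very short pulses
of $u_1$ push them back towards zero.

\emph{Step 1: a periodic diffusion.} Let $\beta$ be a $\PP$-Brownian motion. For
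integers $j\ge0$, put $\kappa=4$ on $(2j,2j+1]$ and $\kappa=0$ on $(2j+1,2j+2]$. Let
\[
dX=d\beta+(1-\kappa(s))\tanh X\,ds,\qquad X(0)=0,\qquad S=1-\tanh^2X .
\]
It\^o's formula gives
\begin{equation}\label{tanh}
d\tanh X=S\,(d\beta-\kappa\tanh X\,ds).
\end{equation}
For every integer $N\ge1$ it also gives
\[
0\le\E\log\cosh X(2N)=\int_0^{2N}\E\big[(1-\kappa)(1-S)+\tfrac12S\big]ds
\le-2N+\frac72\sum_{j<N}\int_{2j}^{2j+1}\E[S]\,ds .
\]
By \eqref{tanh}, the drift of $S$ is $2\kappa S\tanh^2X-S^2\ge-S$. Hence
$\E[S(s+1)]\ge e^{-1}\E[S(s)]$, and
\begin{equation}\label{free}
\sum_{j<N}\int_{2j+1}^{2j+2}\E[S]\,ds\ge\frac{4N}{7e}\ge\frac N5 .
\end{equation}

\emph{Step 2: the blocks.} For $n\ge1$, let $t_n=T(1-2^{-n})$ and
$I_n=(t_n,t_{n+1}]$. Put
\[
\pi_n=e^{-n^{3/2}},\qquad N_n=\Big\lceil\frac{50\,e^{4n}}{\pi_n^2|I_n|}\Big\rceil,
\qquad \ell_n=\frac{|I_n|}{N_n},\qquad \varepsilon_n=\ell_ne^{-n^2}.
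\]
Since $\sum\pi_n<1$, there are disjoint events $A_n\in\F^Y_{t_1}$ with
$\PP(A_n)=\pi_n$. Divide $I_n$ into $N_n$ periods of length $\ell_n$. Split each
period into a short phase of length $\varepsilon_n$ followed by a long phase of
length $\ell_n-\varepsilon_n\ge\ell_n/2$. On a phase of length $\ell$, put
$\lambda_n(t)=\ell^{-1/2}$.

The clock $s_n(t)=\int_{t_n}^t\lambda_n^2dr$ advances by one during each phase.
The relation $\beta(s_n(t))=\int_{t_n}^t\lambda_n\,dY$ defines a Brownian motion on
$[0,2N_n]$ that is independent of $A_n$. Let $X,S$ be the corresponding processes
of Step 1. For $t\in I_n$ define
\[
u_1(t)=1_{A_n}\lambda_n(t)\,\kappa(s_n(t))\tanh X(s_n(t)),\qquad
\zeta^n(t)=\big(0,\ 1_{A_n}\lambda_n(t)S(s_n(t))\big).
\]
Set $\zeta^n=0$ outside $I_n$, and $u_1=0$ outside $\bigcup I_n$.

The process $u_1$ vanishes up to time $t_1$. It is bounded on each $A_n$ and zero
off $\bigcup A_n$. Thus $\E[\rho(T)|\F_{t_1}]=1$, and $h=u_1$ is an observation
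drift. By \eqref{tanh}, $M^n=\int\zeta^ndB^h$ equals $1_{A_n}\tanh X(s_n(t))$ on
$I_n$, so it is a block. Since $\zeta_2^n\ge0$, the estimate \eqref{free} for the
long phases gives
\[
\Gamma_n=\int_{I_n}\E[\zeta^n_2]\,dt=\E\int_{I_n}|\zeta^n|\,dt
\ge\pi_n\sqrt{\ell_n/2}\,\frac{N_n}5=\pi_n\sqrt{N_n|I_n|/50}\ge e^{2n}.
\]
Also $\Gamma_n<\infty$, because $\zeta^n$ is bounded.

\emph{Step 3: integrability.} We have $\log N_n=2n^{3/2}+O(n)$ and
$\log(1/\varepsilon_n)=n^2+O(n^{3/2})$. On the long phases $u_1=0$, and on the
short phases of $I_n$ we have $|u_1|\le4\varepsilon_n^{-1/2}1_{A_n}$. For
$\alpha<1$ and $q<2$ it follows that
\begin{align*}
\E|u_1|_T^\alpha&\le\sum_n\pi_n(16N_n)^{\alpha/2}
=\sum_ne^{-(1-\alpha)n^{3/2}+O(n)}<\infty,\\
\E\int_0^T|u_1|^qdt&\le4^q\sum_nN_n\varepsilon_n^{1-q/2}
=\sum_ne^{-(1-q/2)n^2+O(n^{3/2})}<\infty .
\end{align*}

\emph{Step 4: the second solution.} Lemma \ref{lem:chain} with $i=2$ gives an
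$\mathbb F^Y$-predictable $a$ and a solution $(y,z)$ of \eqref{lin} with $y(0)=1$.
Since $w_{n+1}\le e^{-n^2}$, on $I_n$ we have
\[
|z|\le w_{n+1}\varepsilon_n^{-1/2}\le e^{-n^2/2+O(n^{3/2})}.
\]
So $z$ is bounded. Multiply $(y,z)$ by a positive constant so that $|z|\le1$.
Then $\mu=\E[z_2]$ takes values in $[0,1]$. Put $u_2=a\mu/\sin\mu$, with $u_2=a$
where $\mu=0$. Then $|u_2|\le1/\sin1<2$, and \eqref{lin} becomes \eqref{ex}.
\end{proof}

We now turn to drifts with $\E|h|_T^2<\infty$. The number $\frac12\E|h|_T^2$ is
the relative entropy of $\PP$ with respect to $\Q$. Fix $m=1$, $C\ge0$ and $L>0$.
Let $\mathcal K(\Theta)$ be the least constant such that
\[
\|y-\tilde y\|_\infty\le\mathcal K(\Theta)\,\|\xi-\tilde\xi\|_\infty
\]
whenever $h$ is an observation drift with $\E|h|_T^2\le\Theta^2$, and
$y,\tilde y$ solve \eqref{bsde} for data $(\xi,f)$ and $(\tilde\xi,f)$ that satisfy
Assumption \ref{A1} with these constants. If the means in \eqref{bsde} were taken
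under $\Q$, the analogous constant would be bounded in $\Theta$.

\begin{theorem}[\bf Sharp Growth of the Stability Constant]\label{th:rate}
There is $K=K(C,L,T)$ such that, for all $\Theta\ge4$,
\[
\frac2\pi L\sqrt T\,\Theta-K\le\log\mathcal K(\Theta)
\le\frac2\pi L\sqrt T\,\Theta+K\sqrt\Theta .
\]
The lower bound holds even if only bounded $\mathbb F^Y$-predictable drifts and
linear drivers are allowed.
\end{theorem}

\begin{proof}
Both bounds use $V(x)=-\log\cos(cx)$, which satisfies $V''=c^2+(V')^2$.

\emph{Upper bound.} Let $\delta$ denote differences between the two solutions. By
Corollary \ref{cor} we may assume $\|\delta\xi\|_\infty>0$. The difference of the
drivers along the solutions can be written as
$\delta f=\la\vartheta,\delta z\ra+\varphi$, where
\[
|\vartheta|\le C,\qquad|\varphi(t)|\le2C\|\delta y(t)\|_\infty+L|\E[\delta z(t)]| .
\]
After a Girsanov transformation with kernel $-\vartheta$, the process
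$\delta y-\int_0^\cdot\varphi\,dt$ is a bounded martingale. Gronwall's inequality
then gives $|\delta y(t)|\le g(t)$, where $g$ solves
\[
g(t)=\|\delta\xi\|_\infty+\int_t^T\big(2Cg+L|\E[\delta z]|\big)dr .
\]
Put $M=\delta y/g$, $\zeta=\delta z/g$ and $\nu=-g'/g=2C+L|\E[\zeta]|$. Then
$|M|\le1$ and
\[
dM=(\psi-\zeta_2h)\,dt+\zeta_1dW+\zeta_2dY,\qquad
\psi=\delta f/g+\nu M,\qquad|\psi|\le C|\zeta|+2\nu .
\]
Take $c=\pi/2-\Theta^{-1/2}\ge1$. On $[-1,1]$ we have $0\le V\le R$ and $|V'|\le R$,
where $R=c\tan c\le\frac\pi2\sqrt\Theta$. The $\PP$-drift of $V(M)$ is
\[
\tfrac12\big(c^2+V'(M)^2\big)|\zeta|^2-V'(M)\zeta_2h+V'(M)\psi
\ \ge\ \tfrac12c^2|\zeta|^2-\tfrac12h^2-R|\psi| .
\]
Localization and monotone convergence give
\[
c^2\,\E|\zeta|_T^2\le\Theta^2+2R+2R\Big(4CT+(C+2L)\,\E\int_0^T|\zeta|\,dt\Big)<\infty .
\]
Thus $Z=(\E|\zeta|_T^2)^{1/2}$ satisfies $c^2Z^2\le\Theta^2+K\sqrt\Theta\,(1+Z)$.
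Solving this inequality gives $Z\le\frac2\pi\Theta+K\sqrt\Theta$. The upper bound
now follows from
\[
\log\frac{g(0)}{g(T)}=\int_0^T\nu\,dt\le2CT+L\sqrt T\,Z .
\]

\emph{Lower bound.} Take $c=\pi/2$, and define $\lambda>0$ by
$c^2\lambda^2T=\Theta^2-\log2$. Consider
\[
dM=\lambda\,dY-\lambda^2V'(M)\,dt,\qquad M(0)=\tfrac12 .
\]
Up to a time change, this is Brownian motion conditioned to stay in $(-1,1)$
\cite{Kn}. For $j\ge3$, stop it at $\tau=\inf\{t:|M(t)|\ge1-1/j\}\wedge T$. The
process $h=\lambda V'(M)1_{[0,\tau]}$ is bounded, and the stopped process satisfies
$dM=\lambda1_{[0,\tau]}dW^h$. Since $2V(1/2)=\log2$, It\^o's formula gives
\[
2\,\E[V(M(\tau))]+\E|h|_T^2=\log2+c^2\lambda^2\E[\tau]\le\Theta^2 .
\]
Hence $\E|h|_T^2\le\Theta^2$, and $\PP(\tau<T)\to0$ as $j\to\infty$. Put
\[
g(t)=\exp\Big\{L\lambda\int_t^T\PP(\tau\ge r)\,dr\Big\},\qquad y=gM,\qquad
z=(0,\lambda g1_{[0,\tau]}).
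\]
Then $g'=-L\,\E[z_2]$ a.e., so $(y,z)$ solves \eqref{bsde} with $f=-LM(t)z_2'$ and
$|\xi|\le1$. Comparison with the zero solution gives
$\mathcal K(\Theta)\ge y(0)=\frac12e^{L\lambda\E[\tau]}$. Let $j\to\infty$, and note
that $\lambda T\ge\frac2\pi\sqrt T(\Theta-1)$.
\end{proof}

By Theorem \ref{th:ex}, the cost need not be a function of the control on
$\cA_\alpha$ when $\alpha<1$. We finish by proving the maximum principle on
$\cA_1$. Under Assumption \ref{A2}, \eqref{hu} and Corollary \ref{cor} show that
each control in $\cA_1$ has a unique state.

Fix $\bar u\in\cA_1$, with state $(\bar x,\bar y,\bar z)$. Let $\rho$, $\Q$ and
$\Lambda$ refer to $h^{\bar u}$. Following \cite{MST}, we freeze $\bar z_2$ in the
Hamiltonian
\[
\cH(t,x,y,z,u,x',y',z',u')=\la p(t),b-\sigma_2h\ra+\la k(t),f-\bar z_2(t)h\ra .
\]
A bar denotes evaluation along $\bar u$ and its state. For $a=x,y,z_1,z_2,u$, put
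\[
\cD_a(t)=\bar\cH_a(t)+\rho(t)^{-1}\EQ[\bar\cH_{a'}(t)] .
\]
The adjoint system is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dk&=-\cD_y\,dt-\cD_{z_1}dW-\cD_{z_2}dW^{\bar u},\qquad k(0)=-\gamma_y(\bar y(0)),\\
p(t)&=\EQ\Big[-\bar\phi_x^\top k(T)-\rho(T)^{-1}\EQ[\bar\phi_{x'}^\top k(T)]
+\int_t^T\cD_x\,dr\,\Big|\,\F_t\Big].
\end{aligned}\right.
\end{equation}

\begin{theorem}[\bf Necessary Maximum Principle at the Critical Exponent]\label{th:mp}
Let Assumption \ref{A2} hold, and let $\bar u\in\cA_1$. Then \eqref{adj} has a
unique solution with $\EQ[\sup_t|k(t)|+\int_0^T|p|\,dt]<\infty$. Let $v$ be bounded
and $\mathbb F^Y$-predictable, with $\bar u+v\in U$. Then
$\bar u+\epsilon v\in\cA_1$ for $0\le\epsilon\le1$, and
\begin{equation}\label{var}
\lim_{\epsilon\downarrow0}\frac{J(\bar u+\epsilon v)-J(\bar u)}\epsilon
=\E\int_0^T\big\la\rho\bar\cH_u+\EQ[\bar\cH_{u'}],v\big\ra\,dt .
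\end{equation}
If $\bar u$ solves Problem \ref{P}, then
\begin{equation}\label{mp}
\big\la\E[\rho(t)\bar\cH_u(t)|\F^Y_t]+\EQ[\bar\cH_{u'}(t)],\,u-\bar u(t)\big\ra\ge0
\quad\text{for all }u\in U,\ \text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the adjoint system.} We know that $\Lambda(0,T)<\infty$ and
$\|\bar z\|_*<\infty$. Also $\EQ[\rho(t)^{-1}]=1$. The equation for $k$ is linear,
has no $p$ in it, and involves only bounded derivatives of $f$. Use the norm
$\EQ\sup_{[s,t]}|k|$. By the BDG inequality, the Picard map on $[s,t]$ has
Lipschitz constant at most $K(\sqrt{t-s}+\Lambda(s,t))$. Finitely many contractions
give $k$. By (F1), $\EQ\int_0^T|k||\bar z_2|dt<\infty$. The equation for $p$
therefore has integrable data. Its Picard map on $[s,t]$ has Lipschitz constant at
most $K(t-s)$ in $L^1(dr\times d\Q)$, and this gives $p$.

\emph{Step 2: the perturbed state.} Let $\delta$ denote the change of a quantity
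when $\bar u$ is replaced by $u^\epsilon=\bar u+\epsilon v$. We have
$d\,\delta x=(\delta b-\sigma_2\delta h)dt$. Apply Gronwall's inequality first to
$\E|\delta x|$ and then pathwise. This gives
$\|\delta x\|_\infty+\|\delta h\|_\infty\le K\epsilon$. The likelihood ratio of
$u^\epsilon$ is $\rho$ times the stochastic exponential of
$\int\delta h\,dW^{\bar u}$, and the latter is a $\Q$-martingale. Hence
$u^\epsilon\in\cA_1$.

In terms of $(W,W^{\bar u})$, the perturbed backward equation has the driver
$f-z_2\delta h$, which is Lipschitz uniformly in $\epsilon$. At
$(\bar y,\bar z,\E[\bar y],\E[\bar z])$ it differs from the unperturbed driver by at
most $K\epsilon(1+|\bar z|)$. Put
$e(s)=\int_s^T(|\E[\delta y]|+|\E[\delta z]|)dr<\infty$. Since $\|\bar z\|_*<\infty$,
(F2) gives
\[
\|\delta y1_{[s,T]}\|_\infty+\|\delta z1_{(s,T]}\|_*\le K(\epsilon+e(s)).
\]
By \eqref{up}, there is a partition, independent of $\epsilon$, whose consecutive
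points $s<t$ satisfy $e(s)-e(t)\le\frac12(\epsilon+e(s))$. Backward induction yields
\begin{equation}\label{stab}
e(0)+\|\delta y\|_\infty+\|\delta z\|_*\le K\epsilon .
\end{equation}

\emph{Step 3: duality.} As in \cite{MST}, apply It\^o's formula to
$\la p,\delta x\ra+\la k,\delta y\ra$. This process is of class (D) under $\Q$. Its
drift is integrable by (F1) and \eqref{up}. So its local martingale part is a
martingale. Note also that
$\EQ\la\cD_a,\delta a\ra=\EQ[\la\bar\cH_a,\delta a\ra+\la\bar\cH_{a'},\E[\delta a]\ra]$.
Taking expectations, we obtain
\begin{align*}
\la\gamma_y(\bar y(0)),\delta y(0)\ra
={}&\epsilon\,\EQ\int_0^T\la\cD_u,v\ra dt+\EQ\int_0^T\mathcal R^\epsilon dt
-\EQ\int_0^T\la k,\delta z_2\ra\,\delta h\,dt\\
&-\EQ\big\la k(T),\,\delta\phi-\bar\phi_x\delta x(T)-\bar\phi_{x'}\E[\delta x(T)]\big\ra ,
\end{align*}
where $\mathcal R^\epsilon$ is the first-order Taylor remainder of $\cH$ in all its
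Euclidean arguments. The left side is $\delta J+o(\epsilon)$. On the right, the
third term is $O(\epsilon^2)$ by (F1), and the fourth is $o(\epsilon)$ by dominated
convergence.

It remains to bound the second term. By \eqref{stab}, all increments of the
arguments tend to zero in $dt\times d\Q$-measure. The derivatives of $b,h,f$ are
bounded and continuous. Hence there are uniformly bounded predictable processes
$\omega_\epsilon\ge0$, tending to zero in measure, such that
\[
|\mathcal R^\epsilon|\le\epsilon\,\omega_\epsilon\big(|p|+|k|+|k||\bar z_2|\big)
+\omega_\epsilon|k|\big(|\delta z|+\E|\delta z|\big).
\]
The first summand has integral $o(\epsilon)$ by dominated convergence. Put
$c_\epsilon(t)=\EQ[\omega_\epsilon(t)|k(t)|]$. These functions are uniformly bounded
and tend to zero in measure. By (F1) and \eqref{stab}, the integral of the second
summand is
\[
\EQ\int_0^T\big(\omega_\epsilon|k|+c_\epsilon\rho^{-1}\big)|\delta z|\,dt
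\le K\epsilon\big(\EQ|\omega_\epsilon k|_T+\EQ|c_\epsilon\rho^{-1}|_T\big).
\]
This is $o(\epsilon)$ by dominated convergence, since $\EQ|k|_T$ and
$\Lambda(0,T)$ are finite. We have proved \eqref{var}.

If $\bar u$ is optimal, the right side of \eqref{var} is nonnegative. Take
$v=(u-\bar u)1_A1_{\{|\bar u|\le j\}}$, where $A$ is an $\mathbb F^Y$-predictable
set, $j\ge1$, and $u$ runs over a countable dense subset of $U$. This gives
\eqref{mp}.
\end{proof}

\begin{remark}
The condition $\Lambda(0,T)<\infty$ is also necessary for the integrability of the
adjoint process. Take $m=1$, $f=z_1'$ and $\gamma(y)=y$, with any observation
drift. A solution $k$ of \eqref{adj} with $\EQ\sup_t|k(t)|<\infty$ is a
$\Q$-martingale with mean $-1$. Hence $k=-1+\int_0^\cdot\rho^{-1}dW$. By the BDG
inequality, such a solution exists if and only if $\Lambda(0,T)<\infty$.
\end{remark}

\end{document}
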